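# Planar Location Problems with a Line Barrier: The Exact Worst-Case Number of Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Weber problem in a normed plane divided by a line that can be crossed only at $N$ passages. If $M$ existing facilities lie on one side, Klamroth reduces the search on the other side to $\binom{M+N-1}{N-1}$ Weber problems without barrier, each given by an assignment of facilities to passages. We show that for every norm

$$K(M,N)=1+M(N-1)+\binom M2\binom{N-1}2$$

assignments suffice. For every strictly convex norm this is the exact worst-case size of a list that contains a shortest assignment for each location. For the $l_1$ and $l_\infty$ norms and a barrier of any slope, we find an optimal location in $O(Q\log Q)$ arithmetic operations, where $Q$ is the total number of facilities and passages. For a plane barrier in $\mathbb R^3$, the worst-case size of such a list is of order $M^3N^3$ for the Euclidean norm, but equals $\binom{M+N-1}{N-1}$ for a suitable norm depending on $M$ and $N$.

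## 1 Introduction

A depot that serves both banks of a river reaches some of its customers over bridges. The best bridge for a customer depends on the site of the depot, so routes and site have to be chosen together.

Without the river this is the *Weber problem* $1/P/\bullet/d/\sum$: minimize a positively weighted sum of distances from a new facility to finitely many existing ones. If $d$ comes from a norm, the problem is convex. In the problem $1/P/\mathcal B_L/d_{\mathcal B_L}/\sum$, paths may cross a given line $L$ only at passages $P_1,\dots,P_N$, and convexity is lost.

Klamroth [9] restores convexity by fixing the passage used by each facility, as Butt and Cavalier [3] do with the corners of polygonal obstacles. For a half-plane with $M$ facilities on the opposite side, her algorithm solves

$$\binom{M+N-1}{N-1}=\sum_{k\ge0}\binom Mk\binom{N-1}k \tag{1}$$

unrestricted Weber problems. This works for every norm, but the number is exponential when $M$ and $N$ grow together. Klamroth and Wiecek [10] carry the approach over to two objectives.

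More is known for special norms. For $l_1$, the grid of Larson and Sadiq [11] gives quadratically many candidate points, and Amiri-Aref, Shiripour and Ruiz-Hernández [1] give a divide-and-conquer method for a slanted line barrier. Dearing, Klamroth and Segars [4] obtain a polynomial decomposition for block norms. For the Euclidean norm, $O(M^2N^2)$ subproblems can be obtained by overlaying $M$ shortest path maps of linear size [8]; see [6] for such overlays in location theory. That argument uses the bounded algebraic degree of the bisectors, so it does not apply to a general norm, and it does not give the exact number.

The main result of this paper is that, for every norm, **all terms with $k\ge3$ can be deleted from (1)** (Theorem 1). For $M=50$ and $N=10$, more than $10^{10}$ subproblems are replaced by at most $44{,}551$. The remaining number $K(M,N)$ is attained for every strictly convex norm, every $M$ and every set of passages (Theorem 3).

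The proof rests on a sign-change property of distance differences (Lemma 3). It is a relative of the property of distances to a face of a planar graph used by Li and Parter [12] and by Zheng and Prigan [15]. We combine it with a sweep by adjacent transpositions in the manner of Goodman and Pollack [7]. No smoothness or general position is needed.

Section 2 proves the reduction. Section 3 gives the resulting algorithm and a near-linear algorithm for $l_1$ and $l_\infty$, for which we know of no earlier near-linear bound. Section 4 contains the extremal examples and treats three dimensions.

## 2 General Results

Let $\|\cdot\|$ be any norm on $\mathbb R^2$. After an affine change of coordinates,

$$L=\{y=0\},\qquad P_n=(p_n,0),\qquad p_1<\dots<p_N .$$

Put $g_n=p_{n+1}-p_n$, and call $(p_n,p_{n+1})$ the $n$-th *gap*. A facility on $L$ is regarded as lying on a specified bank.

The two closed half-planes are searched separately and the better result is kept. It is therefore enough to treat $F=\{y\ge0\}$. Let $h(X)$ be the weighted sum of the distances from $X$ to the $M'$ facilities on this side. Let $B_1,\dots,B_M$ be the facilities on the opposite side, with weights $w_m>0$. The route from $X$ to $B_m$ through $P_n$ has length

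$$\ell_m(X,n)=\|X-P_n\|+\|P_n-B_m\|.$$

By the triangle inequality (see [9, Lemma 1]), the objective function on $F$ is

$$f(X)=h(X)+\sum_{m=1}^M w_m\min_n\ell_m(X,n).$$

An *assignment* is a vector $\sigma\in\{1,\dots,N\}^M$. Its *subproblem* is to minimize

$$f_\sigma(X)=h(X)+\sum_{m=1}^M w_m\,\ell_m(X,\sigma_m)$$

over $\mathbb R^2$. Up to an additive constant, this is an unrestricted Weber problem whose demand points lie in $F$. Denote its optimal value by $z_\sigma$ and its optimal set by $\mathcal X_\sigma$.

We call $\sigma$ *shortest at $X$* if $\sigma_m$ minimizes $\ell_m(X,\cdot)$ for every $m$. A list $\mathcal S$ of assignments is *complete* if it contains a shortest assignment for every $X\in F$. This is equivalent to $f=\min_{\sigma\in\mathcal S}f_\sigma$ on $F$.

**Lemma 1** *Let $\mathcal S$ be complete and $z=\min_{\sigma\in\mathcal S}z_\sigma$. Then $\min_F f=z$, and the minimizers of $f$ in $F$ are the points of the sets $\mathcal X_\sigma\cap F$ with $\sigma\in\mathcal S$ and $z_\sigma=z$.*

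**Proof:** A Weber problem in a normed plane has an optimal solution in the convex hull of its demand points [14]. Hence $z_\sigma=\min_F f_\sigma$. Both statements now follow from $f=\min_{\sigma\in\mathcal S}f_\sigma$ on $F$. □

If $\sigma$ is the only shortest assignment at some $X\in F$, we call it *indispensable*. It belongs to every complete list, and omitting it can produce a wrong answer. Indeed, let the only facility in $F$ be placed at $X$, with weight greater than $\sum_m w_m$. Then $X$ solves every subproblem, and only $\sigma$ gives the value $f(X)$.

As in [9], we compare neighbouring passages. For $1\le n\le N-1$ let

$$\Delta_n(X)=\frac{\|X-P_{n+1}\|-\|X-P_n\|}{g_n},\qquad \tau_{mn}=-\Delta_n(B_m).$$

Let $E=\{1,\dots,M\}\times\{1,\dots,N-1\}$. For $a=(m,n)\in E$ write $\tau_a=\tau_{mn}$ and $n(a)=n$. Define

$$I(X)=\{a\in E:\ \Delta_{n(a)}(X)<\tau_a\}.$$

With any $I\subseteq E$ we associate the assignment $\sigma(I)$ given by $\sigma_m(I)=1+|\{n:(m,n)\in I\}|$.

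**Lemma 2** *The numbers $\Delta_n(X)$ are nondecreasing in $n$, and the numbers $\tau_{mn}$ are nonincreasing in $n$. The assignment $\sigma(I(X))$ is shortest at $X$. It is the only one if $\Delta_{n(a)}(X)\neq\tau_a$ for all $a\in E$.*

**Proof:** For every point $Y$, the numbers $\Delta_n(Y)$ are the slopes of consecutive chords of the convex function $t\mapsto\|Y-(t,0)\|$. This gives the monotonicity. Moreover,

$$\ell_m(X,n+1)-\ell_m(X,n)=g_n\bigl(\Delta_n(X)-\tau_{mn}\bigr). \tag{2}$$

These differences are negative for $n<\sigma_m(I(X))$ and nonnegative afterwards. Under the last hypothesis none of them is zero. □

The next lemma uses the fact that, in the plane, the functions $t\mapsto\|X-(t,0)\|$ with $X$ above $L$ are shifted and rescaled copies of one convex function. We call $y$ the *height* of $X=(x,y)$.

**Lemma 3** *Let $X=(x,y)$ and $X'=(x',y')$ with $0<y\le y'$, and let $n<n'$. Then the inequalities*

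$$\Delta_n(X)>\Delta_n(X'),\qquad \Delta_{n'}(X)<\Delta_{n'}(X')$$

*cannot both hold.*

**Proof:** Let $\psi$ be the right derivative of the convex function $\varphi(s)=\|(s,-1)\|$. It is nondecreasing. Since $\|(t,0)-X\|=y\,\varphi((t-x)/y)$, we have

$$\Delta_n(X)=\frac1{g_n}\int_{p_n}^{p_{n+1}}\psi\Bigl(\frac{t-x}{y}\Bigr)\,dt. \tag{3}$$

Consider the affine function

$$\lambda(t)=\frac{t-x}{y}-\frac{t-x'}{y'}. \tag{4}$$

By (3), the first inequality forces $\lambda$ to be positive somewhere in gap $n$. The second forces it to be negative somewhere in gap $n'$. This is impossible, because $\lambda$ has slope $1/y-1/y'\ge0$. □

For $a,b\in E$ with $n(a)<n(b)$ define the *exchange height*

$$\eta(a,b)=\inf\{y>0:\ a\notin I(x,y)\text{ and }b\in I(x,y)\text{ for some }x\},$$

where $\inf\emptyset=\infty$.

**Lemma 4**

*(i) If $X'$ has height greater than $\eta(a,b)$ and $a\in I(X')$, then $b\in I(X')$.*

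*(ii) At most $\binom M2\binom{N-1}2$ pairs have a finite exchange height.*

**Proof:** Write $a=(m,n)$ and $b=(m',n')$ with $n<n'$.

(i) There is a point $X$ of positive height, lower than $X'$, with $a\notin I(X)$ and $b\in I(X)$. If $b\notin I(X')$, then

$$\Delta_n(X)\ge\tau_a>\Delta_n(X'),\qquad \Delta_{n'}(X)<\tau_b\le\Delta_{n'}(X'),$$

contrary to Lemma 3.

(ii) If $\eta(a,b)$ is finite, some $X$ satisfies

$$\tau_{mn}\le\Delta_n(X)\le\Delta_{n'}(X)<\tau_{m'n'}.$$

By Lemma 2 this excludes $m=m'$. If the pair $(m',n),(m,n')$ also had a finite exchange height, we would obtain

$$\tau_{mn}<\tau_{m'n'}\le\tau_{m'n}<\tau_{mn'}\le\tau_{mn},$$

which is absurd. So each choice of two facilities and two gaps contributes at most one pair. □

**Theorem 1** *For every norm on $\mathbb R^2$ there is a complete list of at most*

$$K(M,N)=1+M(N-1)+\binom M2\binom{N-1}2$$

*assignments. It depends neither on the weights nor on the facilities in $F$. Consequently, $1/P/\mathcal B_L/d_{\mathcal B_L}/\sum$ reduces to at most $K(M,N)+K(M',N)$ unrestricted Weber problems, which determine all its optimal solutions.*

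**Proof:** Arrange $E$ in a sequence by increasing $n(a)$, and for equal $n(a)$ by nonincreasing $\tau_a$. Record its $M(N-1)+1$ initial segments, including the empty one.

Call $(a,b)$ *eligible* if $a$ stands immediately before $b$, $n(a)<n(b)$ and $\eta(a,b)<\infty$. While eligible pairs exist, choose one of least exchange height and transpose it. This changes exactly one initial segment, and we record the new one. Let $\mathcal S$ consist of the assignments $\sigma(I)$ for all recorded sets $I$.

The relative order of two elements changes only when they are transposed with each other. After that, the one with the larger gap index stands first, so they are never transposed again. Lemma 4(ii) gives $|\mathcal S|\le K(M,N)$.

To prove completeness, first let $X$ have a height $y>0$ that is not an exchange height. Consider the first moment at which no eligible pair has exchange height below $y$. Every pair transposed before this moment has exchange height below $y$. We claim that $I(X)$ is an initial segment of the current sequence. If not, some $a\notin I(X)$ stands immediately before some $b\in I(X)$. There are three cases.

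- If $n(a)=n(b)$, the two elements are in their original order, so $\tau_a\ge\tau_b$. Then $b\in I(X)$ implies $a\in I(X)$.
- If $n(a)<n(b)$, the point $X$ shows that $\eta(a,b)\le y$. So $(a,b)$ is eligible and has exchange height below $y$.
- If $n(a)>n(b)$, the two elements have been transposed, so $\eta(b,a)<y$. By Lemma 4(i), $b\in I(X)$ implies $a\in I(X)$.

Each case is contradictory. Hence $I(X)$ was recorded, and by Lemma 2 the list $\mathcal S$ contains a shortest assignment for $X$.

The points just considered are dense in $F$. The set on which a given assignment is shortest is closed, and $\mathcal S$ is finite. Thus $\mathcal S$ is complete. The last statement follows from Lemma 1, applied to both half-planes. □

## 3 Algorithms

Running times count arithmetic operations and comparisons on real numbers. We assume $M\ge1$ and $N\ge2$; otherwise there is only one subproblem.

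### 3.1 Line barriers with an arbitrary norm

**Algorithm 1** (for the half-plane $F$)

1. Compute all $\tau_{mn}$ and order $E$ as in the proof of Theorem 1.
2. For each initial segment $I$, store $\sigma(I)$ and solve its subproblem.
3. Put the eligible pairs into a priority queue with keys $\eta(a,b)$.
4. While the queue is not empty:
   - (a) Remove a pair of least key and transpose it.
   - (b) Update the assignment of the changed initial segment and solve its subproblem.
   - (c) Update the queue at the two neighbouring positions.

**Output:** the union of the sets $\mathcal X_\sigma\cap F$ over the subproblems of least value.

Let $T\ge M+M'$ bound the time for an unrestricted Weber problem with $M+M'$ points. Let $H$ bound the time for computing one exchange height.

**Corollary 1** *Given routines for these two tasks, Algorithm 1 finds the minimizers of $f$ in $F$ in time $O\bigl(K(M,N)(T+H+\log(MN))\bigr)$.*

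**Proof:** Correctness follows from Lemma 1 and the proof of Theorem 1. Steps 1–3 take time $O(MN(T+H+\log(MN)))$. A transposition changes two entries of one stored assignment. It requires one subproblem, at most two new exchange heights and a constant number of queue operations. □

An exchange height depends only on the norm, at most four passages and two numbers $\tau_a,\tau_b$. Thus $H$ is independent of $M$ and $N$. For a fixed semialgebraic norm, such as $l_p$ with rational $p$ or a block norm, the height is defined by a first-order formula of fixed size. Then $H=O(1)$ in the customary model in which algebraic problems of fixed size have unit cost.

### 3.2 Line barriers with the $l_1$ or $l_\infty$ norm

For these norms even a quadratic enumeration can be avoided. Let $Q=M+M'+N$.

**Theorem 2** *Suppose that the unit ball is a parallelogram. For a line barrier of any direction, an optimal solution of $1/P/\mathcal B_L/d_{\mathcal B_L}/\sum$ can be found in time $O(Q\log Q)$.*

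**Proof:** By (2) and Lemma 2,

$$f(X)=h(X)+\sum_m w_m\ell_m(X,1)+\sum_{n=1}^{N-1}\Phi_n(\Delta_n(X)), \tag{5}$$

where $\Phi_n(s)=g_n\sum_m w_m\min\{0,s-\tau_{mn}\}$ is concave and piecewise linear.

The norm is the sum of the absolute values of two linear forms. Assume first that neither form vanishes on $L$. Rescaling them gives coordinates $(u,v)$ in which

$$\|(u,v)\|=\alpha|u|+\beta|v|,\qquad F=\{u\le v\},\qquad P_n=(p_n,p_n),$$

with $\alpha,\beta>0$. The first two terms of (5) add up to $H_1(u)+H_2(v)$, where $H_1$ and $H_2$ are convex and piecewise linear with $O(Q)$ pieces. We tabulate $H_1$, $H_2$ and $t\mapsto H_1(t)+H_2(t)$ by sorting. Furthermore,

$$\Delta_n(u,v)=\alpha\chi_n(u)+\beta\chi_n(v),$$

where $\chi_n$ equals $1$ on $(-\infty,p_n]$, equals $-1$ on $[p_{n+1},\infty)$, and is affine in between.

*Computing the $\Phi_n$.* For fixed $m$, the number $\tau_{mn}$ is one of $\pm\alpha\pm\beta$, except in the at most two gaps that contain a coordinate of $B_m$. The sequence $(\tau_{mn})_n$ consists of at most five constant runs, which can be found by binary search. Prefix sums over the ends of these runs give, for every $n$, the total weight at each of the values $\pm\alpha\pm\beta$. There are at most $2M$ exceptional entries. So the functions $\Phi_n$ have $O(Q)$ pieces altogether and can be tabulated in time $O(Q\log Q)$.

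Choose $p_0<p_1$ and $p_{N+1}>p_N$ so that $[p_0,p_{N+1}]$ contains the coordinates of all facilities. Projecting $u$ and $v$ onto this interval preserves $u\le v$ and does not increase $f$. The remaining region is covered by the rectangles and triangles

$$\begin{aligned}
\mathcal R_k&=[p_0,p_k]\times[p_k,p_{N+1}] &&(1\le k\le N),\\
\mathcal T_n&=\{p_n\le u\le v\le p_{n+1}\} &&(0\le n\le N).
\end{aligned}$$

*Rectangles.* On $\mathcal R_k$ we have $\chi_n(u)=1$ for $n\ge k$ and $\chi_n(v)=-1$ for $n<k$. In either case

$$\Phi_n(\Delta_n(u,v))=\Phi_n(\alpha\chi_n(u)-\beta)+\Phi_n(\alpha+\beta\chi_n(v))-\Phi_n(\alpha-\beta).$$

Substituting into (5) gives $f=G_1(u)+G_2(v)$, with the same functions $G_1,G_2$ for all $k$. They are piecewise linear with $O(Q)$ pieces and can be tabulated by sorting their changes of slope. The prefix minima of $G_1$ and the suffix minima of $G_2$ then give the minima on all rectangles in time $O(Q)$.

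*Triangles.* On $\mathcal T_n$, each $\Delta_j$ with $j\ne n$ is constant: it equals $-(\alpha+\beta)$ for $j<n$ and $\alpha+\beta$ for $j>n$. The sum of the corresponding terms of (5) is obtained for all $n$ by prefix sums. The term $\Phi_n(\Delta_n)$, which is absent for $n=0$ and $n=N$, is a minimum of affine functions, one for each piece of $\Phi_n$. Altogether we obtain $O(Q)$ problems of the form

$$\min\{H_1(u)+H_2(v)+c_1u+c_2v+c_0:\ (u,v)\in\mathcal T_n\}.$$

To solve one, minimize over $u$ and $v$ separately in $[p_n,p_{n+1}]$, by binary search on the slopes. If the result satisfies $u\le v$, it is optimal. Otherwise, by convexity, some optimal point has $u=v$, and one more binary search finds it. Each problem takes time $O(\log Q)$.

Finally, suppose that one of the two forms vanishes on $L$. Then we can take $F=\{v\ge0\}$ and $P_n=(p_n,0)$, and we have $\Delta_n=\alpha\chi_n(u)$. The $\Phi_n$ are computed as before. Now (5) is, on all of $F$, the sum of a function of $u$ and a function of $v$, each with $O(Q)$ linear pieces. It is minimized by scanning their breakpoints and the value $v=0$. □

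## 4 Examples

### 4.1 Instances that need $K(M,N)$ assignments

**Theorem 3** *Let the norm be strictly convex, for example $l_p$ with $1<p<\infty$. For every $M$ and every set of $N$ passages there are points $B_1,\dots,B_M$ for which $K(M,N)$ assignments are indispensable.*

**Proof:** Put $\kappa=\|(1,0)\|$. The function $\varphi$ from Lemma 3 is strictly convex and $\kappa$-Lipschitz. Hence $\psi$ is strictly increasing and $|\psi|<\kappa$. By (3), for $y>0$ the number $\Delta_n(x,y)$ is strictly increasing in $n$ and strictly decreasing in $x$.

Fix $s\in\mathbb R$. Again by (3), $\Delta_n(x,y)$ exceeds $\psi(s)$ at $x=p_n-sy$ and is less than $\psi(s)$ at $x=p_{n+1}-sy$. So the equation $\Delta_n=\psi(s)$ defines a continuous curve $x=\xi_{s,n}(y)$, $y>0$, with

$$p_n-sy<\xi_{s,n}(y)<p_{n+1}-sy. \tag{6}$$

Different curves with the same $n$ are disjoint. For $n<n'$, the curves $\xi_{s,n}$ and $\xi_{s',n'}$ are disjoint if $s\ge s'$, because $\Delta_n<\Delta_{n'}$.

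If $n<n'$ and $s<s'$, the two curves cross exactly once. To see this, note that $\Delta_n(P_{n+1})=-\kappa$ and $\Delta_{n'}(P_{n+1})=\kappa$. Hence $\xi_{s,n}(y)<p_{n+1}<\xi_{s',n'}(y)$ for small $y$. By (6), the curves are in the opposite order for large $y$. If they had two common points $X\ne X'$, then by (3) the function $\lambda$ in (4) would have a zero in each of the gaps $n$ and $n'$. It would vanish identically, which forces $X=X'$.

Choose distinct points $s_1,\dots,s_M$ at which $\varphi$ is differentiable, and label the curve $\xi_{s_m,n}$ by $(m,n)\in E$. Choose them successively, so that no curve of $s_m$ passes through a crossing of earlier curves. This excludes only finitely many values at each step. Then no three curves are concurrent, and there are exactly $\binom M2\binom{N-1}2$ crossings.

For a point $X$ of positive height on none of the curves, the set of curves to its left is

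$$J(X)=\{(m,n):\ \Delta_n(X)<\psi(s_m)\}.$$

On a horizontal line of positive height below all crossings, select $M(N-1)+1$ points with different sets $J(X)$. For each crossing $V$, also select a point $X_V$ just above $V$ and between its two curves.

All these points have different sets $J(X)$, provided each $X_V$ is close enough to $V$. Indeed, let $a$ and $b$ cross at $V$, with $a$ on the left below $V$. Then $J(X_V)$ contains $b$ but not $a$. No point lower than $V$ has this property. If $V'$ is another crossing at the same height as $V$, then $J(X_{V'})$ contains both of $a,b$ or neither. We have thus selected $K(M,N)$ points with different sets.

Now let $B_m=(Rs_m,-R)$. Since $\|B_m-P_n\|=R\,\varphi(s_m-p_n/R)$, we have $\tau_{mn}\to\psi(s_m)$ as $R\to\infty$. For large $R$, every selected point satisfies $I(X)=J(X)$ and $\Delta_n(X)\ne\tau_{mn}$ for all $m,n$. By Lemma 2 it has a unique shortest assignment $\sigma$. These assignments are different, because $I(X)=\{(m,n):n<\sigma_m\}$. □

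### 4.2 Instances with many local minima

Theorem 3 concerns subproblems defined by assignments. The next result shows that the order $M^2N^2$ is needed even if arbitrary convex functions are allowed, chosen with knowledge of all the data.

**Theorem 4** *For the Euclidean norm and even $M\ge2$, $N\ge4$, there is an instance with $M'=2$ in which $f$ has at least $\bigl(1+M(N-2)/4\bigr)^2$ strict local minima in $F$. Every representation of $f$ on $F$ as a minimum of convex functions, possibly taking the value $+\infty$, uses at least that many functions.*

**Proof:** For later use we give the construction in $\mathbb R^k$, $k\in\{2,3\}$. Let $e_1,\dots,e_k$ be the standard basis, with indices taken modulo $k$. Let $M=k\mu$ and $N=k(\nu+1)$, and put

$$\theta_m=\frac{2m-\mu-1}{2\mu}\qquad(1\le m\le\mu).$$

For large $R$, take the barrier $x_1+\dots+x_k=R$, and let $F$ be the side of the origin. For $1\le i\le k$, the passages and the opposite facilities, all of weight one, are

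$$P_{in}=(R-n)e_i+ne_{i+1}\quad(0\le n\le\nu),\qquad B_{im}=(R+R^3)e_i+R^2\theta_me_{i+1}\quad(1\le m\le\mu).$$

Let $X$ range over a fixed bounded set. Put $r_i(X)=0$ if $k=2$ and $r_i(X)=x_{i+2}^2$ if $k=3$. Taylor expansion gives, uniformly in $X$,

$$\begin{aligned}
\|X-P_{in}\|&=R-n-x_i+\frac{(n-x_{i+1})^2+r_i(X)}{2R}+O(R^{-2}),\\
\|P_{in}-B_{im}\|&=\|P_{i0}-B_{im}\|+n-\frac{n\theta_m}R+O(R^{-2}).
\end{aligned}$$

The route from $X$ to $B_{im}$ through $P_{in}$ therefore has length

$$C_m-x_i+\frac{(x_{i+1}+\theta_m-n)^2-2\theta_mx_{i+1}+r_i(X)}{2R}+O(R^{-2}), \tag{7}$$

where $C_m$ is independent of $X$ and $n$. Since $|\theta_m|<1/2$, this length is at most $R^3+9R/8+O(1)$. A route through $P_{jn}$ with $j\ne i$ has length at least $R^3+2R-O(1)$, so it is not shortest.

Let $Z=(z_1,\dots,z_k)$ be one of the $(\mu\nu+1)^k$ points of $\{0,1/\mu,2/\mu,\dots,\nu\}^k$. Each number $z_{i+1}+\theta_m$ has a unique nearest integer $n_{im}$, and $0\le n_{im}\le\nu$. For fixed $i$, the residues $z_{i+1}+\theta_m-n_{im}$ are a permutation of $\theta_1,\dots,\theta_\mu$. Their sum is thus zero, that is,

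$$\sum_m n_{im}=\mu z_{i+1}. \tag{8}$$

Choose small disjoint closed balls $U_Z$ centred at the points $Z$, with radius independent of $R$. By (7), for large $R$ the assignment $(n_{im})$ is the only shortest one throughout $U_Z$. By (8), different points $Z$ give different assignments. So $(\mu\nu+1)^k$ assignments are indispensable.

Now let $k=2$, and place facilities of weight $\mu$ at $-R^3e_1$ and $-R^3e_2$. Their distances from $X$ are $R^3+x_i+O(R^{-3})$, which cancels the terms $-x_i$ in (7). Using (8) and $\sum_m\theta_m=0$, we obtain

$$2R\,\bigl(f(X)-f(Z)\bigr)=\mu\|X-Z\|^2+O(R^{-1})\qquad(X\in U_Z).$$

For large $R$, the minimum of $f$ on $U_Z$ is therefore attained in the interior. On $U_Z$, the function $f$ is a constant plus a positively weighted sum of Euclidean distances to points that are not all collinear. It is strictly convex there, so the local minimum is strict. This gives $(\mu\nu+1)^2$ strict local minima, as claimed.

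A convex function that is at least $f$ on $F$ and equals $f$ at a strict local minimum has that point as its unique minimizer on $F$. Hence different strict local minima require different convex functions. □

### 4.3 Plane barriers in three dimensions

Klamroth [9, Section 5] also mentions hyperplane barriers with finitely many point passages. Shortest assignments and complete lists are defined as before, with $F$ a closed half-space. Here the size of the list depends strongly on the norm.

**Theorem 5** *Consider a plane barrier in $\mathbb R^3$ with $N$ point passages and $M$ facilities opposite to $F$.*

*(i) For every norm there is a complete list of at most $\binom{M+N-1}{N-1}$ assignments. For all $M,N$ there are a polyhedral norm, depending on $M$ and $N$, and an instance in which that many are indispensable.*

*(ii) For the Euclidean norm there is a complete list of $O(M^3N^3)$ assignments. If $M\ge3$ and $N\ge6$ are multiples of three, there is an instance in which at least $\bigl(1+M(N-3)/9\bigr)^3$ are indispensable.*

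**Proof:** (i) The upper bound is a count familiar from tropical convexity [5]; we include the argument. At each point choose, for each facility, the shortest route with the least passage index. Let $\sigma\neq\sigma'$ be chosen at $X$ and $X'$, and put $\delta(n)=\|X-P_n\|-\|X'-P_n\|$. Adding the two optimality inequalities gives $\delta(\sigma_m)\le\delta(\sigma'_m)$. If equality holds, both passages are optimal at both points, so $\sigma_m=\sigma'_m$. Hence

$$\sum_m\delta(\sigma_m)<\sum_m\delta(\sigma'_m),$$

and the entries of $\sigma$ and $\sigma'$ form different multisets. There are $\binom{M+N-1}{N-1}$ such multisets.

For the lower bound, take the barrier $x_3=0$ and the passages $P_n=(n,0,0)$. Put $u_m(t)=-mt$ for $1\le m\le M$. For each of the $\binom{M+N-1}{N-1}$ assignments with $\sigma_1\le\dots\le\sigma_M$, choose a convex piecewise linear function $u_\sigma$ with

$$u_\sigma(n+1)-u_\sigma(n)=|\{m:\sigma_m\le n\}|+\tfrac12\qquad(1\le n<N).$$

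The increment of $u_\sigma+u_m$ from $n$ to $n+1$ is negative for $n<\sigma_m$ and positive otherwise. So $\sigma_m$ is its unique minimizer in $\{1,\dots,N\}$.

Let $j$ run over all the labels $m$ and $\sigma$, and write $u_j(t)=\max_l(a_{jl}t+b_{jl})$ with finitely many terms. Choose pairwise nonparallel Euclidean unit vectors $q_j\in\mathbb R^2$. Their last coordinates are to be positive for the labels $m$ and negative for the labels $\sigma$. For $(t,z)\in\mathbb R\times\mathbb R^2$ define the polyhedral norm

$$\|(t,z)\|=\max\Bigl\{|t|,\ \tfrac12\|z\|_\infty,\ \max_{j,l}\bigl|a_{jl}t+(1+b_{jl}/R)\langle q_j,z\rangle\bigr|\Bigr\}.$$

At $(t,Rq_j)$ with $1\le t\le N$, all terms other than those of label $j$ are at most $\gamma R+O(1)$, for a constant $\gamma<1$. Thus $\|(t,Rq_j)\|=R+u_j(t)$ for large $R$. The points $B_m=(0,-Rq_m)$ lie below the barrier and the points $X_\sigma=(0,-Rq_\sigma)$ lie above it. Moreover,

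$$\ell_m(X_\sigma,n)=2R+u_\sigma(n)+u_m(n).$$

Hence $\sigma$ is the only shortest assignment at $X_\sigma$.

(ii) The lower bound is the case $k=3$ of the construction in Theorem 4. For the upper bound we use a linearization in the spirit of power diagrams [2].

Let the barrier be $x_3=0$ and $F=\{x_3\ge0\}$. Fix an opposite facility $B$ and put $c_n=\|P_n-B\|$. Identify the barrier with $\mathbb R^2$, and let $\Pi\subset\mathbb R^3$ be the convex hull of the points $(P_n,c_n)$. It has at most $3N$ edges.

Let $X$ have $x_3>0$, and put $\rho_n=\|X-P_n\|$ and $r=\min_n(\rho_n+c_n)$. Since $X$ is not on the segment from $B$ to $P_n$, we have $r\ge\|X-B\|>c_n-\rho_n$. Therefore

$$(\rho_n+c_n-r)(\rho_n-c_n+r)=\|X\|^2-\|B\|^2-r^2-2\langle X-B,P_n\rangle+2rc_n$$

is nonnegative and vanishes exactly for the optimal passages. The right side is an affine function of $(P_n,c_n)$. So the optimal passages are those whose points $(P_n,c_n)$ lie in a certain face of $\Pi$. If there are at least two, this face contains an edge of $\Pi$, and both endpoints of that edge give optimal passages.

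For an edge with endpoints $n,n'$, put $c=c_{n'}-c_n$. A tie $\rho_n=\rho_{n'}+c$ implies

$$(\rho_n^2-\rho_{n'}^2-c^2)^2-4c^2\rho_{n'}^2=0 .$$

The left side is a polynomial in $X$ of degree at most two. It is nonzero: for $c=0$ it is the square of a nonconstant affine function, and otherwise $x_3^2$ has coefficient $-4c^2$.

Collect these polynomials for all $M$ facilities and add the polynomial $x_3$. This gives at most $3MN+1$ polynomials. By Warren's theorem [13], the complement of the zero sets of $s$ nonzero polynomials of bounded degree in $\mathbb R^3$ has $O(s^3)$ connected components. On each component contained in $F$, the shortest assignment is unique, hence constant by continuity. The union of these components is dense in $F$, so their assignments form a complete list. □

## 5 Conclusions

For a line barrier in any normed plane, $K(M,N)$ convex subproblems suffice for each half-plane. This number is polynomial in both the number of facilities and the number of passages. For strictly convex norms it is the exact worst-case size of a complete list. By Theorem 5, no polynomial bound holds uniformly over all norms in three dimensions.

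The list in Theorem 1 makes all routes shortest at the same time. It can therefore be used for any objective that is nondecreasing in the individual distances, such as the center objective, provided the subproblems are solved over $F$. The two sides may also carry different norms, since the only property of $B_m$ used in the proof is that its distance to $(t,0)$ is convex in $t$.

Theorems 3–5 give lower bounds on the size of a decomposition, not on the running time of an arbitrary algorithm. We leave open which norms besides those of Theorem 2 admit a near-linear exact algorithm.

## References

[1] M. Amiri-Aref, S. Shiripour, and D. Ruiz-Hernández. Exact and approximate heuristics for the rectilinear Weber location problem with a line barrier. *Computers & Operations Research*, 132:105293, 2021.

[2] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16:78–96, 1987.

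[3] S.E. Butt and T.M. Cavalier. An efficient algorithm for facility location in the presence of forbidden regions. *European Journal of Operational Research*, 90:56–70, 1996.

[4] P.M. Dearing, K. Klamroth, and R. Segars. Planar location problems with block distance and barriers. *Annals of Operations Research*, 136:117–143, 2005.

[5] M. Develin and B. Sturmfels. Tropical convexity. *Documenta Mathematica*, 9:1–27, 2004.

[6] S.P. Fekete, J.S.B. Mitchell, and K. Beurer. On the continuous Fermat–Weber problem. *Operations Research*, 53:61–76, 2005.

[7] J.E. Goodman and R. Pollack. Semispaces of configurations, cell complexes of arrangements. *Journal of Combinatorial Theory, Series A*, 37:257–293, 1984.

[8] J. Hershberger and S. Suri. An optimal algorithm for Euclidean shortest paths in the plane. *SIAM Journal on Computing*, 28:2215–2256, 1999.

[9] K. Klamroth. *Planar location problems with line barriers*. Report, Universität Kaiserslautern. Journal version: Planar Weber location problems with line barriers. *Optimization*, 49:517–527, 2001.

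[10] K. Klamroth and M.M. Wiecek. A bi-objective median location problem with a line barrier. *Operations Research*, 50:670–679, 2002.

[11] R.C. Larson and G. Sadiq. Facility locations with the Manhattan metric in the presence of barriers to travel. *Operations Research*, 31:652–669, 1983.

[12] J. Li and M. Parter. Planar diameter via metric compression. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019.

[13] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

[14] R.E. Wendell and A.P. Hurter. Location theory, dominance and convexity. *Operations Research*, 21:314–320, 1973.

[15] D.W. Zheng and D. Prigan. Faster planar diameter using pseudoline envelopes. arXiv:2611.05019, 2026.
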